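# Zeroth-Order Minimax Optimization with Fewer Primal Queries: Algorithms and Complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

We study regularized nonconvex-concave (NC-C) minimax problems in which only values of the smooth coupling function are available. An, Liu, Shang and Liu find an $\epsilon$-stationary point of the primal function with $\mathcal O(d\epsilon^{-6})$ values, where $d=d_x+d_y$. Finite differences in an optimal first-order method give $\mathcal O(d\epsilon^{-3})$. We show that
$$\widetilde{\mathcal O}\big(d\epsilon^{-2}+d^{2/3}d_y^{1/3}\epsilon^{-3}\big)$$
values suffice for arbitrary known convex regularizers with a bounded dual domain. Without a primal regularizer, the second term improves to $d^{1/3}d_y^{2/3}\epsilon^{-3}$. When $d_x$ is large, both bounds become $\widetilde{\mathcal O}(d_x\epsilon^{-2})$. This is optimal up to logarithms, since it is already the cost of smooth nonconvex minimization. Similar bounds hold for nonconvex-strongly concave (NC-SC) problems.

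## 1 Introduction

Our subject is the problem
$$\min_{x\in\mathbb R^{d_x}}\max_{y\in\mathbb R^{d_y}}\{\Psi(x,y)=g(x)+f(x,y)-h(y)\}.\tag{1}$$
The coupling $f$ is $\ell$-smooth, concave in $y$ and possibly nonconvex in $x$. The regularizers $g,h$ are convex and known. A zeroth-order (ZO) query returns one exact value of $f$. We count the queries needed to find an $\epsilon$-stationary point of $\psi(x)=\max_y\Psi(x,y)$.

The ZO-GDEGA method of An et al. [1] needs $\mathcal O(d\epsilon^{-6})$ queries. The optimal deterministic first-order (FO) complexity is now known to be $\Theta(\epsilon^{-3})$ [12], and $d+1$ values approximate a gradient. The bound to beat is therefore $\mathcal O(d\epsilon^{-3})$. It treats the two dimensions alike, although in robust and fair learning the model $x$ is often much larger than the vector $y$ of weights or multipliers. **This raises two questions:**

- Can a ZO method use fewer queries than $d$ times the optimal FO complexity?
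- Is such a saving possible with an arbitrary constraint or regularizer on $x$?

**Table 1.** Exact-value query complexity of finding an $\epsilon$-stationary point of $\psi$. Here $\kappa=\ell/\mu$, $\mathcal I$ denotes an indicator function, and FD means coordinate finite differences. The first row is the bound for $\psi$ derived in [1].

| Setting | Method | Regularizers | Queries |
|---|---|---|---|
| NC-C | [21] | $\mathcal I_{\mathcal X},\mathcal I_{\mathcal Y}$ | $\mathcal O(d\epsilon^{-8})$ |
| | [1] | $g,h$ | $\mathcal O(d\epsilon^{-6})$ |
| | [12] with FD | $\mathcal I_{\mathcal X},\mathcal I_{\mathcal Y}$ | $\mathcal O(d\epsilon^{-3})$ |
| | **Theorem 2** | $g,h$ | $\widetilde{\mathcal O}(d\epsilon^{-2}+d^{2/3}d_y^{1/3}\epsilon^{-3})$ |
| | **Theorem 2** | $0,h$ | $\widetilde{\mathcal O}(d\epsilon^{-2}+d^{1/3}d_y^{2/3}\epsilon^{-3})$ |
| NC-SC | [1] | $g,h$ | $\mathcal O(d\kappa^2\epsilon^{-2})$ |
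| | [10] with FD | $0,\mathcal I_{\mathcal Y}$ | $\widetilde{\mathcal O}(d\sqrt\kappa\,\epsilon^{-2})$ |
| | **Theorem 1** | $g,h$ | $\widetilde{\mathcal O}((d+d^{2/3}d_y^{1/3}\sqrt\kappa)\epsilon^{-2})$ |
| | **Theorem 1** | $0,h$ | $\widetilde{\mathcal O}((d+d^{1/3}d_y^{2/3}\sqrt\kappa)\epsilon^{-2})$ |

**Contributions.** We answer both questions positively.

- Under the assumptions of [1, Theorem 2], and without its Lipschitz-or-indicator condition on $g$, we improve $d\epsilon^{-3}$ by the factor $\min\{\epsilon^{-1},(d/d_y)^{1/3}\}$, up to logarithms.
- For $g=0$, a second method raises this factor to $\min\{\epsilon^{-1},(d/d_y)^{2/3}\}$.
- For large $d_x$, we determine the query complexity up to logarithms (Corollary 1).
- We obtain the corresponding improvements for NC-SC problems.

For example, take $\ell$, the dual diameter and the initial gap to be $1$, with $d_y=\epsilon^{-1}$ and $d_x=\epsilon^{-4}$. The bound of [1] is $\epsilon^{-10}$ and the finite-difference bound is $\epsilon^{-7}$. We show that the complexity is $\widetilde\Theta(\epsilon^{-6})$.

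## 2 Preliminaries and Related Work

### 2.1 Notations

Norms are Euclidean, and $c,C$ are positive absolute constants that may change from line to line. A function is $\ell$-smooth if its gradient is $\ell$-Lipschitz. We write $\mathcal Y=\operatorname{dom}h$ and $\Phi(x)=\max_y\{f(x,y)-h(y)\}$, so that $\psi=g+\Phi$. The Moreau envelope is $\psi_{1/2\ell}(z)=\min_x\{\psi(x)+\ell\|x-z\|^2\}$, and $p(z)$ is the minimizer.

The notation $\widetilde{\mathcal O}$ hides fixed powers of logarithms of the dimensions, the problem parameters, the inverse accuracy and the inverse failure probability. A random vector $M$ is *$s$-subgaussian* if $\mathbb Ee^{\langle u,M\rangle}\le e^{s^2\|u\|^2/2}$ for all $u$.

### 2.2 Related Work

**ZO minimax algorithms.** The methods in [1, 21] insert gradient estimates into descent-ascent schemes and pay a factor $d$. When $d_y$ is very small, one can instead apply cutting planes to the dual [6, 20]. This replaces one factor $\epsilon^{-1}$ by a power of $d_y$, but every cut still needs a full primal minimization.

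**Upper and lower bounds.** Proximal methods reach $\widetilde{\mathcal O}(\epsilon^{-3})$ gradients [10, 16]. Pan, Zheng and Li [12] remove the logarithms and prove a matching lower bound for deterministic methods; see also the concurrent works [18, 24]. For minimization, Xia and Yuan [19] show that randomized ZO methods need $\Omega(d\epsilon^{-2})$ exact values in high dimension.

**Ideas taken from earlier work.** Our outer loops follow [10, 16] and the dual Catalyst scheme [22]. Yue et al. [23] showed that random directions benefit from a small effective dimension of the curvature, and a related principle underlies sketching [13].

Our first inner solver uses exploration in local norms [2], the exponential families behind the entropic barrier [4], and annealing [7]. Our second uses Gaussian gradient estimates [11], extragradient steps [9], and a relative-error condition in the spirit of [15]. The new parts are these two solvers and their analyses.

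## 3 A ZO Proximal Method for NC-C Problems

**Assumption 1.** The function $f$ is $\ell$-smooth on $\mathbb R^{d_x}\times\mathbb R^{d_y}$, and every $f(x,\cdot)$ is concave.

**Assumption 2.** The functions $g,h$ are proper, closed and convex, and $\mathcal Y$ has diameter at most $D$. We are given $y_0\in\mathcal Y$ and $z_0$ with $\psi(z_0)-\inf\psi\le\Delta$.

Dividing $\Psi$ by $\ell$ replaces $(\ell,\epsilon,\Delta)$ by $(1,\epsilon/\ell,\Delta/\ell)$. **In all algorithms and proofs we take $\ell=1$.**

### 3.1 The Outer Method

For a center $z$, define
$$\varphi(y)=\min_x\{g(x)+f(x,y)+\|x-z\|^2\},$$
and let $x(y)$ be the minimizer. The objective is $1$-strongly convex in $x$, so $x(\cdot)$ is $1$-Lipschitz. The function $\varphi$ is concave with gradient $\nabla_yf(x(y),y)$.

Let $H$ be closed and convex with domain $\mathcal Y$, and let $y^*$ maximize $\varphi-H$. By the optimality conditions, $(x^*,y^*)=(x(y^*),y^*)$ is a saddle point of
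$$\min_x\max_y\ g(x)+f(x,y)+\|x-z\|^2-H(y).\tag{2}$$

Put $h_\lambda=h+\frac\lambda2\|\cdot-y_0\|^2$. For NC-C problems we take $\kappa=\max\{1,256D^2/\epsilon^2\}$ and $\lambda=1/\kappa$. Set
$$\theta=\min\{\kappa,(d/d_y)^{2/3}\}\ \text{ for general }g,\qquad \theta=\min\{\kappa,(d/d_y)^{4/3}\}\ \text{ for }g=0.\tag{3}$$
The dual envelope
$$\varphi_\theta(w)=\max_y\Big\{\varphi(y)-h_\lambda(y)-\frac{\|y-w\|^2}{2\theta}\Big\}$$
has gradient $(y^*(w)-w)/\theta$. Here $(x^*(w),y^*(w))$ solves (2) with $H=h_\lambda+\|\cdot-w\|^2/(2\theta)$.

> **Algorithm 1: ZO proximal point method**
>
> For $i=0,\dots,\lceil22\Delta/\epsilon^2\rceil$:
> 1. With $z=z_i$, maximize $\varphi_\theta$ by the accelerated gradient method started at $y_0$. Obtain its gradients by solving (2) with Algorithm 2, or with Algorithm 3 if $g=0$.
> 2. Let $z_{i+1}$ approximate $x^*(w)$ at the last iterate $w$.
> 3. If $\|z_{i+1}-z_i\|\le3\epsilon/8$, return $z_i$.

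Both inner solvers receive a $1/\theta$-strongly convex $H$ with $\theta\ge1$, and a number $R$ such that
$$R\ge D,\qquad \|x(y)-z\|\le R\quad\text{for all }y\in\mathcal Y.\tag{4}$$
For a target distance $0<\nu\le R$ they use
$$J=\lceil C_0\log(2d\theta R/\nu)\rceil,\qquad \omega=R^2e^{-J},$$
where $C_0$ is a sufficiently large absolute constant.

### 3.2 The Inner Solver for a General Regularizer

Restrict $x$ to the affine hull of $\operatorname{dom}g$ and project $z$ onto it. Then add coordinates on which $f$ and $g$ do not depend. In this way we may assume that $x\in\mathbb R^d$ and that $\operatorname{dom}g$ has nonempty interior. Split the objective of (2) into
$$G(x)=g(x)+\tfrac12\|x-z\|^2,\qquad S(x,y)=f(x,y)+\tfrac12\|x-z\|^2-H(y).$$
Then $G$ is $1$-strongly convex, and $S(\cdot,y)$ is convex and $2$-smooth.

**The idea.** The dual player has only $d_y$ degrees of freedom, so it can exploit little of a random error spread over $d$ directions. A proximal step for $g$ could turn such an error into a bias. We avoid this by representing $x$ as the mean of a log-concave density and taking small random steps in the geometry of its covariance.

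> **Algorithm 2: annealed random tilts**
>
> Set $\rho=1/J$, $\gamma=1/(dJ^6)$, $T=dJ^7$, $k=\lceil d/\theta\rceil$ and $\beta_0=R^{-2}$. Compute $a_0$ within distance $R$ of $\nabla_xS(z,y_0)$, and set $v_0=-\beta_0a_0$.
>
> Let $x_t,\Sigma_t$ denote the mean and covariance of the density proportional to $\exp(\langle v_t,x\rangle-\beta_tG(x))$. For $t=0,\dots,T-1$:
> 1. If $k$ divides $t$, set $\bar x=x_t$ and compute an $\omega$-optimal maximizer $\bar y$ of $S(\bar x,\cdot)$. Write $a=\nabla_xS(\bar x,\bar y)$; this vector is not computed.
> 2. Draw a uniform unit vector $e$. Evaluate $b=\langle v_t+\beta_ta,\Sigma_t^{1/2}e\rangle$ to accuracy $1/(4T)$ by one finite difference.
> 3. Set $\xi=-e$ with probability $(1+\operatorname{clip}b)/2$ and $\xi=e$ otherwise, where $\operatorname{clip}$ is projection onto $[-1,1]$.
> 4. Set $v_{t+1}=(1+\gamma)(v_t+\rho\Sigma_t^{-1/2}\xi)$ and $\beta_{t+1}=(1+\gamma)\beta_t$.
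>
> Output $x_T$.

### 3.3 The Inner Solver without a Primal Regularizer

For $g=0$, let $L(x,y)=f(x,y)+\|x-z\|^2-H(y)$ and $a(x,y)=\nabla_xL(x,y)$. The function $L(\cdot,y)$ is $1$-strongly convex and $3$-smooth. Set
$$\alpha=J^{-3},\qquad m=\lceil\log_2\sqrt\theta\rceil,\qquad \eta_0=\alpha^22^{-m-1},$$
$$t_j=(1-J^{-2})\eta_j,\qquad \eta_{j+1}=2(1-J^{-2})t_j.$$
Since $m\le J$, we have $\eta_j\le\alpha^22^{j-m-1}$ and $\eta_m\ge\alpha^2/4$.

The routine $\mathrm{Step}(x,y,t)$ draws $k=\lceil(td+d_yJ)/\alpha^2\rceil$ independent standard Gaussian vectors $Z_i\in\mathbb R^{d_x}$. It returns
$$u=-\frac tk\sum_{i=1}^k\langle a(x,y),Z_i\rangle Z_i,$$
up to a finite-difference error of squared norm at most $\alpha t\omega$.

**The idea.** Two slightly shortened approximate proximal steps combine into one of almost twice the length. The shortening leaves enough slack to absorb the sampling error. A step of length $t$ needs only about $td+d_y$ queries, so the factor $d$ is paid once per level of the recursion.

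> **Algorithm 3: dyadic extragradient method**
>
> $\mathrm{Tree}(0,x,w)$: put $t=2\eta_0$ and $\sigma=t\theta$. Solve both maximizations below to the accuracy (11).
> 1. Let $y_1$ maximize $L(x,\cdot)-\|\cdot-w\|^2/(2\sigma)$, and let $u=\mathrm{Step}(x,y_1,t)$.
> 2. Let $y_2$ maximize $L(x+u,\cdot)-\|\cdot-w\|^2/(2\sigma)$.
> 3. Return $(y_2,(y_2-w)/\sigma)$.
>
> $\mathrm{Tree}(j+1,x,w)$:
> 1. Let $(y_1,q_1)=\mathrm{Tree}(j,x,w)$ and $u=\mathrm{Step}(x,y_1,t_j)$.
> 2. Let $(y_2,q_2)=\mathrm{Tree}(j,x+u,w+t_j\theta q_1)$.
> 3. Return $\frac12(y_1+y_2,\ q_1+q_2)$.
>
> Main loop: start at $(x,w)=(z,y_0)$ and run $2J$ epochs. An epoch repeats the following update $K=\lceil6/\eta_m\rceil$ times, computing $a(x,y)$ by coordinate differences:
> $$(y,q)=\mathrm{Tree}(m,x,w),\qquad x^+=x-\eta_ma(x,y),\qquad w^+=w+\eta_m\theta q.$$
> The average of its $K$ pairs $(x,y)$ starts the next epoch. Output the first component of the last average.

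### 3.4 Comparison with Existing Methods

A finite-difference method pays $d_x$ queries in every inner iteration. Algorithms 2 and 3 pay this amount only polylogarithmically many times per subproblem.

The gain concerns query complexity. Our methods have nested loops, use small difference spacings and carry large logarithmic factors, so they do not keep the single-loop form or the large smoothing radii of [1]. Algorithm 2 also needs moments of a log-concave density built from $g$. These cost no queries to $f$ and are one-dimensional integrals for the $\ell_1$ norm or a box. For general $g$ they take more computation than a proximal step.

## 4 The Method for NC-SC Problems

**Assumption 3.** Every $f(x,\cdot)$ is $\mu$-strongly concave.

In this case $\varphi$ is already strongly concave, so we run Algorithm 1 with $\lambda=0$ and $\kappa=\ell/\mu$. We finish with one proximal gradient step. Unlike [1], we keep the dual domain bounded here, but $D$ enters only through logarithms.

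## 5 Theoretical Analysis

### 5.1 Termination Criteria

We use the criteria of [1, Definition 2].

**Definition 1.** A point $x$ is *$\epsilon$-stationary* if $\|\nabla\psi_{1/2\ell}(x)\|\le\epsilon$ in the NC-C case, or if $\operatorname{dist}(0,\partial\psi(x))\le\epsilon$ in the NC-SC case.

**Lemma 1.** As long as the previous steps satisfy $\|z_{i+1}-p(z_i)\|\le\epsilon/8$, the current center of Algorithm 1 satisfies (4) with $R=\sqrt\Delta+D$. If all steps satisfy this bound, the algorithm returns a point $z$ with $\|\nabla\psi_{1/2}(z)\|\le\epsilon$.

*Proof.* We have $\nabla\psi_{1/2}(z)=2(z-p(z))$, so the stopping test gives the stated bound. If the test fails, then $\|z_i-p(z_i)\|>\epsilon/4$, and
$$\psi_{1/2}(z_{i+1})\le\psi(p(z_i))+\|z_{i+1}-p(z_i)\|^2\le\psi_{1/2}(z_i)-3\epsilon^2/64.$$
This happens at most $64\Delta/(3\epsilon^2)$ times. The decrease also gives $\|z_i-p(z_i)\|^2\le\psi_{1/2}(z_i)-\inf\psi\le\Delta$. Taking $H=h$ in (2) shows that $p(z_i)=x(y)$ for some $y\in\mathcal Y$. Since $x(\cdot)$ is $1$-Lipschitz, (4) follows. ∎

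### 5.2 Complexity Analysis for NC-SC Problems

**Main difficulties.** The dual response depends on the primal sampling error, so unbiasedness is not enough. Lemma A.1 controls this error uniformly in $y$. With a general $g$, the mean in Algorithm 2 also depends nonlinearly on the random tilt. Lemma B.1 bounds the resulting bias by a thin-shell estimate.

The next two propositions hold under Assumptions 1 and 2 and condition (4). They are proved in Appendices B and C.

**Proposition 1.** If $1\le\theta\le d/d_y$, Algorithm 2 uses $\widetilde{\mathcal O}(d+d_y\theta^{3/2})$ queries. With probability at least $3/4$, its output is within distance $\nu$ of $x^*$.

**Proposition 2.** If $g=0$ and $\theta\ge1$, Algorithm 3 has the same guarantee with $\widetilde{\mathcal O}(d+d_y\theta^{3/4})$ queries.

Define
$$\mathcal N(\kappa)=\begin{cases}d+d^{2/3}d_y^{1/3}\sqrt\kappa&\text{for general }g,\\ d+d^{1/3}d_y^{2/3}\sqrt\kappa&\text{for }g=0.\end{cases}$$

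**Lemma 2.** Suppose that (4) holds and that $\varphi-h_\lambda$ is $1/\kappa$-strongly concave, with $\kappa\ge1$ and maximizer $y_\lambda$. For any $\zeta>0$ and $\delta\in(0,1)$, steps 1 and 2 of Algorithm 1 can find a point within $\zeta$ of $x(y_\lambda)$, with probability at least $1-\delta$, using $\widetilde{\mathcal O}(\mathcal N(\kappa))$ queries.

*Proof.* First boost the inner solver. Run it independently a logarithmic number of times with target $\nu/3$, and select an output lying within $2\nu/3$ of more than half of the outputs. If a majority of the runs succeed, such an output exists and is within $\nu$ of $x^*$. Hoeffding's inequality makes the failure probability as small as needed.

The maximizer of $f(x,\cdot)-H$ is $\theta$-Lipschitz in $x$. One further maximization therefore finds $y^*$ within distance $2\theta\nu$. By Fact 1 in Appendix A, it costs $\widetilde{\mathcal O}(d_y\sqrt\theta)$ queries. Thus $\nabla\varphi_\theta$ is available to any accuracy at the cost given in Proposition 1 or 2.

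The envelope $\varphi_\theta$ is $1/\theta$-smooth and $1/(\kappa+\theta)$-strongly concave, with maximizer $y_\lambda$. By Fact 1, $\widetilde{\mathcal O}(\sqrt{\kappa/\theta})$ gradients give $\|w-y_\lambda\|\le\zeta/2$. The maps $y^*(\cdot)$ and $x(\cdot)$ are nonexpansive and $y^*(y_\lambda)=y_\lambda$. Hence $\|x^*(w)-x(y_\lambda)\|\le\zeta/2$, and one more inner solve gives the required point.

With the choice (3), each inner solve costs $\widetilde{\mathcal O}(d)$. Finally, $d\sqrt{\kappa/\theta}\le\mathcal N(\kappa)$. A union bound over the solves completes the proof. ∎

**Theorem 1.** Under Assumptions 1–3, an $\epsilon$-stationary point can be found with probability at least $1-\delta$ using
$$\widetilde{\mathcal O}\Big(\Big(1+\frac{\ell\Delta}{\epsilon^2}\Big)\mathcal N(\ell/\mu)\Big)$$
values of $f$.

*Proof.* Since $\lambda=0$, we have $x(y_\lambda)=p(z)$. Lemmas 1 and 2 and a union bound give a point $z$ with $2\|z-p(z)\|\le\epsilon/2$ within the stated budget.

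The function $\Phi$ is $L_\Phi$-smooth with $L_\Phi=1+\kappa$. Put $\zeta=\epsilon/(26L_\Phi)$ and use Lemma 2 to find $\hat x$ within $\zeta$ of $p(z)$. Compute $b$ within $\zeta$ of $\nabla\Phi(\hat x)$, using one maximization and one primal gradient. This costs $\widetilde{\mathcal O}(d+d_y\sqrt\kappa)$ queries. Output
$$x^+=\operatorname{prox}_{g/L_\Phi}\big(\hat x-(b+2(\hat x-z))/L_\Phi\big).$$
With an exact gradient, this map is $3$-Lipschitz and fixes $p(z)$. Hence $\|x^+-\hat x\|\le5\zeta$. The vector
$$L_\Phi(\hat x-x^+)+\nabla\Phi(x^+)-b-2(\hat x-z)$$
belongs to $\partial\psi(x^+)$ and has norm at most $13L_\Phi\zeta+\epsilon/2=\epsilon$. ∎

### 5.3 Complexity Analysis for NC-C Problems

**Theorem 2 (main result).** Under Assumptions 1 and 2, Algorithm 1 finds an $\epsilon$-stationary point with probability at least $1-\delta$ using
$$\widetilde{\mathcal O}\Big(\Big(1+\frac{\ell\Delta}{\epsilon^2}\Big)\Big(d+d^{2/3}d_y^{1/3}\,\frac{\ell D}{\epsilon}\Big)\Big)$$
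values of $f$. If $g=0$, the factor $d^{2/3}d_y^{1/3}$ improves to $d^{1/3}d_y^{2/3}$.

*Proof.* The points $p(z)$ and $x(y_\lambda)$ minimize the primal objectives of (2) for $H=h$ and $H=h_\lambda$, respectively. Both objectives are $1$-strongly convex, and their difference lies in $[0,\lambda D^2/2]$ on $\operatorname{dom}g$. Adding their quadratic growth inequalities gives
$$\|p(z)-x(y_\lambda)\|^2\le\lambda D^2/2\le(\epsilon/16)^2.$$
Apply Lemma 2 with $\zeta=\epsilon/16$ at every iteration, dividing $\delta$ equally among the iterations. Lemma 1 gives the result, because $\sqrt\kappa\le1+16D/\epsilon$. ∎

We now compare with a lower bound. Theorem 2.3 of [19], with its Lipschitz parameter set to $\sqrt{\ell\Delta}$, states the following. Suppose that
$$\epsilon^2\le c\,\ell\Delta,\qquad d_x\ge C\frac{\ell\Delta}{\epsilon^2}\log\Big(2+\frac{\ell\Delta}{\epsilon^2}\Big).\tag{5}$$
Then a randomized method needs $\Omega(d_x\ell\Delta/\epsilon^2)$ exact values in the worst case to find $\|\nabla F(x)\|\le\epsilon$ with probability $2/3$, over $\ell$-smooth $F$ on $\mathbb R^{d_x}$ with initial gap at most $\Delta$.

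**Corollary 1.** Assume (5), with suitable absolute constants, and $\epsilon\le\ell D$. If $d_x\ge d_y(\ell D/\epsilon)^3$, the randomized query complexity of the NC-C problem (1) is $\widetilde\Theta(d_x\ell\Delta/\epsilon^2)$. For the class with $g=0$, the condition $d_x\ge d_y(\ell D/\epsilon)^{3/2}$ suffices.

*Proof.* The upper bound is Theorem 2. For the lower bound, take $f(x,y)=F(x)$, $g=0$, and $h$ the indicator of a ball. Then $\psi=F$ and $\|\nabla F(x)\|\le\frac32\|\nabla\psi_{1/2\ell}(x)\|$, so the cited bound applies with accuracy $3\epsilon/2$. ∎

## 6 Conclusions and Future Work

When the primal variable is much larger than the dual one, NC-C problems need fewer function values than $d$ times their deterministic FO complexity. For large enough $d_x$, they cost no more than smooth minimization, up to logarithms.

Our bounds do not improve on $d\epsilon^{-3}$ when $d_x=\mathcal O(d_y)$, and we do not claim that the exponents are optimal in the intermediate range. It remains open whether $\widetilde{\mathcal O}(d_x\epsilon^{-2}+d_y\epsilon^{-3})$ queries always suffice. We have not treated the stochastic oracle of [1].

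## Appendix A: Basic Tools

A finite difference of $f$ with spacing $\tau$ in direction $u$ uses two values and has error at most $\tau\|u\|^2/2$. Thus a directional derivative costs two queries, and a partial gradient costs $d_x+1$ or $d_y+1$ queries, to any prescribed accuracy.

**Fact 1** (from [14, Proposition 4]). Let $F_1$ be $L_1$-smooth and $\mu_1$-strongly convex, and let $F_2$ be closed and convex with a known proximal map. Start within distance $D$ of the minimizer of $F_1+F_2$. If all gradient errors are at most $c\mu_1\sqrt{\omega'/L_1}$, then
$$\mathcal O\big(\sqrt{L_1/\mu_1}\,\log(2+L_1D^2/\omega')\big)$$
accelerated proximal gradient steps give an $\omega'$-optimal point. One ordinary proximal gradient step is taken first, which makes the initial gap $\mathcal O(L_1D^2+\omega')$.

In particular, maximizing $f(x,\cdot)-H$ for a $1/\sigma$-strongly convex $H$ with domain $\mathcal Y$ costs $\widetilde{\mathcal O}(d_y\sqrt{1+\sigma})$ queries. To see this, move $\|y\|^2/(2\sigma)$ into the smooth part.

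**Fact 2.** Let $X\in\mathbb R^d$, $d\ge2$, have density proportional to $e^{-U}$, with $U$ closed and convex.

- (a) $\mathbb EU(X)\le\min U+d$ and $\operatorname{Var}U(X)\le d$ [5].
- (b) If $U$ is $\beta$-strongly convex, then $\operatorname{Cov}X\preceq I/\beta$ (Brascamp–Lieb; see [8, (1.7)]).
- (c) If $X$ has mean $0$ and covariance $I$, then $\mathbb Ee^{c|\langle u,X\rangle|}\le C$ for every unit $u$ [3], and $\operatorname{Var}\|X\|^2\le Cd\log d$. The latter follows by applying the Poincaré inequality of [8, Theorem 1.2], whose constant is $C\log d$, to $\|x\|^2$.

**Fact 3** [17]. A $1$-Lipschitz function of a uniform unit vector in $\mathbb R^d$ deviates from its mean by more than $r$ with probability at most $2e^{-cdr^2}$. In particular, its variance is at most $C/d$.

**Lemma A.1.** Let $b:\mathcal Y\to\mathbb R^n$ be $1$-Lipschitz with $n\le d$, and let $M\in\mathbb R^n$ be $s$-subgaussian. For every $\tau>0$,
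$$\mathbb E\sup_{y\in\mathcal Y}\big(|\langle b(y),M\rangle|-\tau\|b(y)\|^2\big)_+\le s^2\Big(\frac{d_yJ}\tau+d\Big)+(1+\tau)\omega.$$

*Proof.* Assume $s>0$, since otherwise $M=0$. Take a $\sqrt\omega$-net of $\mathcal Y$ with at most $(1+2e^{J/2})^{d_y}$ points. Let $\mathcal B$ consist of $0$ and the vectors $\pm b(y')$ for $y'$ in the net. Then $\log|\mathcal B|\le d_yJ$.

If $y'$ is the net point nearest to $y$, then $\|b(y)\|^2\ge\frac12\|b(y')\|^2-\omega$. So the supremum is at most
$$\max_{b\in\mathcal B}\big\{\langle b,M\rangle-\tfrac\tau2\|b\|^2\big\}+\sqrt\omega\|M\|+\tau\omega.$$
Each term $W$ in the maximum satisfies $\mathbb Ee^{\tau W/s^2}\le1$. By Jensen's inequality, the maximum has expectation at most $s^2\log|\mathcal B|/\tau$. Finally, $\sqrt\omega\|M\|\le\omega+\|M\|^2$ and $\mathbb E\|M\|^2\le s^2d$. ∎

## Appendix B: Proof of Proposition 1

We analyze Algorithm 2 with exact values of $b$. The finite differences change each sign probability by at most $1/(8T)$. The exact and actual runs can therefore be coupled to agree with probability at least $7/8$.

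Fix an iteration and drop its index. Put $r=v+\beta a$ and $\tilde r=\Sigma^{1/2}r$. Given the past, $\xi$ has density $1-\operatorname{clip}\langle\tilde r,\xi\rangle\le2$ relative to the uniform measure on the sphere. Rotational symmetry gives
$$\rho\,\mathbb E\xi=-\Gamma\tilde r,\qquad \frac{c\rho}{\max\{d,\sqrt d\|\tilde r\|\}}\le\Gamma\le\frac{\rho}{\max\{d,\sqrt d\|\tilde r\|\}}.\tag{6}$$
Indeed, $\Gamma\|\tilde r\|^2=\rho\,\mathbb E\min\{b^2,|b|\}$ for $b=\langle\tilde r,e\rangle$. The two bounds follow from $\mathbb Ee_1^2=1/d$ and $\Pr(|e_1|\ge1/(2\sqrt d))\ge c$. If $\tilde r=0$, take $\Gamma=\rho/d$.

**Lemma B.1.** The next mean $x^+$ satisfies
$$\Sigma^{-1/2}(x^+-x)=\rho\xi+A(\xi)+B(\xi),$$
where $A$ is $C\rho^2$-Lipschitz and
$$\|A\|\le C\rho^2,\qquad \|\mathbb EA(\xi)\|\le C\rho^2\sqrt{(\log d)/d},\qquad \|B\|\le C\gamma\sqrt d.$$

*Proof.* Change coordinates so that the current density is that of a vector $X$ with mean $0$ and covariance $I$. Step 4 first multiplies the density by $e^{\rho\langle\xi,X\rangle}$ and then raises it to the power $1+\gamma$.

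*The tilt.* Let $Z(w)=\mathbb Ee^{\langle w,X\rangle}\ge1$. By Fact 2(c) and Hölder's inequality, the derivatives of $Z$ and $\log Z$ up to order three have operator norm at most $C$ on $\|w\|\le c$. At $0$, both functions have gradient $0$ and Hessian $I$. The tilted mean is $\nabla\log Z(\rho\xi)$. Hence $A(e)=\nabla\log Z(\rho e)-\rho e$ has the stated norm and Lipschitz bounds, and the tilted covariance is at most $CI$.

To bound the mean of $A$, let $e$ be uniform and put $\chi(s)=\mathbb E_e\exp(se_1)$. The identity $\mathbb Ee_1^{2j+2}=\frac{2j+1}{d+2j}\mathbb Ee_1^{2j}$, applied to the power series, gives $0\le\chi'(s)\le s\chi(s)/d$ for $s\ge0$. Therefore $\chi(\rho\sqrt d)\le C$ and
$$|\chi(\rho\|X\|)-\chi(\rho\sqrt d)|\le\frac{\rho^2}{2d}\,\big|\|X\|^2-d\big|\,\big(\chi(\rho\|X\|)+C\big).$$
By Jensen's inequality, $\mathbb E\chi(\rho\|X\|)^4\le\mathbb E_eZ(4\rho e)\le C$. For a unit vector $u$, Hölder's inequality with exponents $4,2,4$ and Fact 2(c) now give
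$$\big|\mathbb E_e[Z(\rho e)\langle u,\nabla\log Z(\rho e)\rangle]\big|=\big|\mathbb E\big[\langle u,X\rangle\big(\chi(\rho\|X\|)-\chi(\rho\sqrt d)\big)\big]\big|\le C\rho^2\sqrt{\tfrac{\log d}d}.$$

The two factors on the left are $C\rho^2$-Lipschitz and $C\rho$-Lipschitz in $e$. By Fact 3, their covariance is at most $C\rho^3/d$ in absolute value. Since $Z\ge1$ and $\mathbb Ee=0$, we obtain $|\mathbb E_e\langle u,A(e)\rangle|\le C\rho^2\sqrt{(\log d)/d}$.

Fact 3 also gives $\operatorname{Var}_e\langle u,A(e)\rangle\le C\rho^4/d$. The density of $\xi$ is at most $2$, so
$$|\mathbb E\langle u,A(\xi)\rangle|\le2\,\mathbb E_e|\langle u,A(e)\rangle|\le C\rho^2\sqrt{(\log d)/d}.$$

*The power.* Write the tilted density as a multiple of $e^{-U}$ with $\min U=0$. Under this density,
$$\langle u,B\rangle=\frac{\operatorname{Cov}(\langle u,X\rangle,e^{-\gamma U})}{\mathbb Ee^{-\gamma U}}.$$
Fact 2(a) gives $\operatorname{Var}e^{-\gamma U}\le\gamma^2d$ and $\mathbb Ee^{-\gamma U}\ge e^{-\gamma d}\ge c$. The Cauchy–Schwarz inequality finishes the proof. ∎

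**The potential.** Let $Q(x)=\max_yS(x,y)$, so that $x^*$ minimizes the $1$-strongly convex function $G+Q$. Define
$$V_t=\langle v_t,x_t-x^*\rangle+\beta_t\big(Q(x_t)-Q(x^*)\big).$$
For $U=\beta_tG-\langle v_t,\cdot\rangle$, Jensen's inequality and Fact 2(a) give $U(x_t)\le\min U+d\le U(x^*)+d$. Hence
$$V_t+d\ge\beta_t\big[(G+Q)(x_t)-(G+Q)(x^*)\big]\ge\tfrac{\beta_t}2\|x_t-x^*\|^2.\tag{7}$$

**Initialization.** The mode $x^\circ$ of the first density minimizes $G+\langle a_0,\cdot\rangle$. The point $x^*$ minimizes $G+\langle\nabla_xS(x^*,y^*),\cdot\rangle$. By (4), the two linear coefficients differ by at most $4R$, so $\|x^\circ-x^*\|\le4R$.

The bound $U(x_0)\le\min U+d$ gives $\|x_0-x^\circ\|\le\sqrt{2d}\,R$. If $y'$ maximizes $S(x_0,\cdot)$, convexity yields
$$V_0\le\beta_0\langle\nabla_xS(x_0,y')-a_0,\ x_0-x^*\rangle\le Cd.$$

For the analysis, freeze the whole process at the first time that $V_t>\bar V:=dJ^8$. Call a block of at most $k$ iterations with the same $(\bar x,\bar y)$ a *round*. Within a round, including its endpoint, define
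$$\underline Q(x)=S(\bar x,\bar y)+\langle a,x-\bar x\rangle,\qquad E_t=\beta_t(Q-\underline Q)(x_t),\qquad W_t=V_t-E_t.$$
Convexity gives $\underline Q\le Q$. Thus $E_t\ge0$ and
$$W_t=\langle r_t,x_t-x^*\rangle-\beta_t(Q-\underline Q)(x^*)\le\langle r_t,x_t-x^*\rangle.$$

**One iteration.** Before the process is frozen, with $v'=\rho\Sigma^{-1/2}\xi$,
$$\frac{W^+}{1+\gamma}=W+\langle v',x-x^*\rangle+\langle r,x^+-x\rangle+\langle v',x^+-x\rangle.$$
By (6), $\mathbb Ev'=-\Gamma r$, so the first inner product has mean at most $-\Gamma W$. By Lemma B.1, the last is at most $1$. Since $\log d\le J$, the middle one has mean at most
$$-\Gamma\|\tilde r\|^2+\frac{C\rho\|\tilde r\|}{\sqrt{Jd}}\le-\frac\Gamma2\|\tilde r\|^2+1.$$
For this inequality, use (6) and treat $\|\tilde r\|\le\sqrt d$ and $\|\tilde r\|>\sqrt d$ separately. Altogether,
$$\mathbb EW^+\le(1+\gamma)\big[W-\Gamma(W+\tfrac12\|\tilde r\|^2)+2\big].$$

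If $W\ge0$, then (6), the arithmetic-geometric mean inequality and $W\le\bar V$ give
$$\Gamma\big(W+\tfrac12\|\tilde r\|^2\big)\ge c\rho\min\Big\{\frac Wd,\sqrt{\frac Wd}\Big\}\ge\frac{cW}{dJ^5}\ge\gamma W.$$
If $W<0$, then (7) gives $|W|\le d+E$, and we use $\Gamma\le\rho/d$. In both cases,
$$\mathbb E[W_{t+1}\mid\text{past}]\le W_t+5+E_t/d.\tag{8}$$

**One round.** Condition on the start of a round, and let $\bar\beta$ be the value of $\beta$ there. Since $k\le d$, throughout the round $\bar\beta\le\beta_t\le3\bar\beta$. Fact 2(b) gives $\Sigma_t\preceq I/\bar\beta$.

Write $x_t-\bar x=u+M$, where $u$ sums the conditional means of the increments and $M$ is the martingale part. By (6) and Lemma B.1,
$$\|u\|^2\le Ck^2/(\bar\beta d).$$
The map $\xi\mapsto\rho\xi+A(\xi)$ is $C\rho$-Lipschitz, the density of $\xi$ is at most $2$, and $\|B\|\le C\rho/\sqrt d$. By Fact 3, each centered increment is conditionally $C\rho/\sqrt{\bar\beta d}$-subgaussian. Therefore $M$ is $s$-subgaussian with $s^2=Ck\rho^2/(\bar\beta d)$. Freezing preserves both bounds.

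Let $b(y)=\nabla_xS(\bar x,y)-a$, so that $\|b(y)\|\le\|y-\bar y\|$. Strong concavity and the $\omega$-optimality of $\bar y$ give
$$S(\bar x,y)\le S(\bar x,\bar y)+2\omega-\|y-\bar y\|^2/(4\theta).$$
Combining this with $2$-smoothness in $x$ and Young's inequality,
$$(Q-\underline Q)(x_t)\le2\omega+\|u+M\|^2+2\theta\|u\|^2+\sup_{y\in\mathcal Y}\Big\{\langle b(y),M\rangle-\frac{\|b(y)\|^2}{8\theta}\Big\}.$$
We have $\beta_T\omega\le1$, $\theta k\le2d$ and $\theta d_y\le d$. Lemma A.1 therefore yields
$$\mathbb EE_t\le C\Big(1+k\rho^2+\frac{\theta k^2}d+\frac{\theta d_yJk\rho^2}d\Big)\le Ck.\tag{9}$$
By (8) and (9), a round increases $\mathbb EV$ by at most $Ck$.

**Conclusion.** The frozen process satisfies $\mathbb E(V_T+d)\le CdJ^7$. By (7) and Markov's inequality, $V_T>\bar V$ has probability at most $C/J\le1/8$. Otherwise the process was never frozen, and $\beta_T\ge R^{-2}e^{J/2}$ gives
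$$\|x_T-x^*\|^2\le4dJ^8R^2e^{-J/2}\le\nu^2.$$
Including the coupling error, the success probability is at least $3/4$.

The initialization and the directional derivatives use $\mathcal O(dJ^7)$ queries. There are $\mathcal O(\theta J^7)$ rounds, each with one maximization of cost $\widetilde{\mathcal O}(d_y\sqrt\theta)$. ∎

## Appendix C: Proof of Proposition 2

**Lemma C.1.** Let $0<t\le\alpha^2$, $a_1=a(x,y_1)$ and $u=\mathrm{Step}(x,y_1,t)$. There is a random variable $N\ge0$ with $\mathbb EN\le C(\alpha t\|a_1\|^2+\omega)$ such that, for all $y\in\mathcal Y$ simultaneously,
$$|\langle a(x,y),u+ta_1\rangle|+\|u\|^2/\alpha\le\alpha t\|a(x,y)\|^2+N.\tag{10}$$

*Proof.* Split $u+ta_1$ into the finite-difference error, the sampling error parallel to $a_1$, and the sampling error orthogonal to $a_1$. Assign one third of $\alpha t\|a(x,y)\|^2$ to each part.

The first two parts have mean squared norms at most $\alpha t\omega$ and $2t^2\|a_1\|^2/k$. By Young's inequality, they contribute at most $C\omega+Ct\|a_1\|^2/(\alpha k)$ to $\mathbb EN$.

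Given the numbers $\langle a_1,Z_i\rangle$, the third part is a centered Gaussian vector with covariance at most $s^2I$, where
$$s^2=\frac{t^2}{k^2}\sum_i\langle a_1,Z_i\rangle^2,\qquad \mathbb Es^2=\frac{t^2\|a_1\|^2}k.$$
Lemma A.1, with $b=a(x,\cdot)$ and $\tau=\alpha t/3$, bounds its contribution by
$$\frac{t^2\|a_1\|^2}k\Big(\frac{3d_yJ}{\alpha t}+d\Big)+2\omega.$$
Finally, $\mathbb E\|u\|^2\le Ct^2(1+d/k)\|a_1\|^2+C\alpha t\omega$. Since $k\ge(td+d_yJ)/\alpha^2$ and $t\le\alpha^2$, all contributions have the required size. ∎

Let $L^*=L(x^*,y^*)$ and define
$$\Lambda_\eta(x,w;y,q)=L(x,y)-L^*+\langle q,y^*-w\rangle-\tfrac\eta2\big(\|a(x,y)\|^2+\theta\|q\|^2\big).$$

**Lemma C.2.** For all $x,w$ and $j\le m$, the output $(y,q)$ of $\mathrm{Tree}(j,x,w)$ satisfies
$$\mathbb E\Lambda_{\eta_j}(x,w;y,q)\ge-C(j+1)\omega.$$

*Proof.* We prove pointwise bounds and then take expectations. The error terms are integrable because $a$ is Lipschitz, $\mathcal Y$ is bounded, and the Gaussian steps have all moments. Write $a_i=a(x,y_i)$.

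*Level zero.* We solve each maximization accurately enough that its output $\hat y$, at the primal point $x'$, satisfies
$$L(x',y)\le L(x',\hat y)+\langle\hat y-w,y-\hat y\rangle/\sigma+\omega\qquad(y\in\mathcal Y).\tag{11}$$
An $\omega'$-optimal point suffices if $\omega'+D\sqrt{2\omega'/\sigma}\le\omega$. Indeed, let $y^\circ$ be the exact maximizer. Strong concavity gives $\|\hat y-y^\circ\|^2\le2\sigma\omega'$. It also gives (11) with error $\omega'+(\|y-\hat y\|^2-\|y-y^\circ\|^2)/(2\sigma)$ in place of $\omega$.

Add (11) for $(x',\hat y,y)=(x,y_1,y_2)$ and for $(x+u,y_2,y_1)$. Convexity and smoothness in $x$ then give
$$\|y_2-y_1\|^2/\sigma\le\langle a_2-a_1,u\rangle+\tfrac32\|u\|^2+2\omega.$$
We have $\|a_2-a_1\|\le\|y_2-y_1\|$ and $\sigma t=t^2\theta\le\alpha$. Applying (10) at $y_1$ and $y_2$ therefore yields
$$t\|a_2-a_1\|^2\le C\alpha t(\|a_1\|^2+\|a_2\|^2)+2(N+\omega).$$
Using (10) once more, together with $2\langle a_1,a_2\rangle=\|a_1\|^2+\|a_2\|^2-\|a_2-a_1\|^2$,
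$$\begin{aligned}L(x,y_2)-L(x+u,y_2)&\ge t\langle a_1,a_2\rangle-\alpha t\|a_2\|^2-N\\&\ge\tfrac t4(\|a_1\|^2+\|a_2\|^2)-2N-\omega.\end{aligned}$$
For $q=(y_2-w)/\sigma$, the saddle property and (11) give
$$L^*\le L(x+u,y^*)\le L(x+u,y_2)+\langle q,y^*-w\rangle-\sigma\|q\|^2+\omega.$$
Since $\eta_0=t/2$ and $\sigma=t\theta$, the last two displays imply
$$\Lambda_{\eta_0}(x,w;y_2,q)\ge\tfrac t4\|a_1\|^2-2N-2\omega.$$
By Lemma C.1, the right side has mean at least $-C\omega$.

*From level $j$ to level $j+1$.* Write $\eta=\eta_j$ and $t=t_j$. Let $\Lambda^{(1)},\Lambda^{(2)}$ be the values of $\Lambda_\eta$ for the two recursive calls, each at its own input. Put
$$r_i=(a_i,\sqrt\theta\,q_i),\qquad B_i=L(x,y_i)-L^*+\langle q_i,y^*-w\rangle.$$
By definition, $B_1=\Lambda^{(1)}+\frac\eta2\|r_1\|^2$ and
$$B_2=\Lambda^{(2)}+\tfrac\eta2\big(\|a(x+u,y_2)\|^2+\theta\|q_2\|^2\big)+L(x,y_2)-L(x+u,y_2)+t\theta\langle q_1,q_2\rangle.$$
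Smoothness gives
$$\|a(x+u,y_2)\|^2\ge(1-\alpha)\|a_2\|^2-9\|u\|^2/\alpha,$$
$$L(x,y_2)-L(x+u,y_2)\ge-\langle a_2,u\rangle-\tfrac32\|u\|^2.$$
Inequality (10) holds for every $y$, so it applies to $y_2$ even though $y_2$ depends on $u$. Thus
$$B_2\ge\Lambda^{(2)}+\tfrac\eta2(1-3\alpha)\|r_2\|^2+t\langle r_1,r_2\rangle-N.$$
Since $t\le(1-3\alpha)\eta$,
$$B_1+B_2\ge\Lambda^{(1)}+\Lambda^{(2)}+\tfrac t2\|r_1+r_2\|^2+\tfrac{\eta-t}2\|a_1\|^2-N.\tag{12}$$

Let $\bar y,\bar q,\bar a$ be the averages of the $y_i,q_i,a_i$, and let $a'=a(x,\bar y)$. The vectors $a'$ and $\bar a$ need not be equal. To compare them, consider the point $x'=x-2ta'$. Smoothness in $x$, concavity in $y$, and convexity in $x$ give, in that order,
$$L(x,\bar y)-(2t-6t^2)\|a'\|^2\ge L(x',\bar y)\ge\tfrac12\sum_iL(x',y_i)\ge\tfrac12\sum_iL(x,y_i)-2t\langle\bar a,a'\rangle.$$
Hence
$$L(x,\bar y)-t(1-6t)\|a'\|^2\ge\tfrac12\sum_iL(x,y_i)-t\|\bar a\|^2.$$
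We have $\eta_{j+1}/2\le t(1-6t)$ and $\|r_1+r_2\|^2=4(\|\bar a\|^2+\theta\|\bar q\|^2)$. Combining these with (12),
$$\Lambda_{\eta_{j+1}}(x,w;\bar y,\bar q)\ge\tfrac12\big(\Lambda^{(1)}+\Lambda^{(2)}\big)+\frac{\eta}{4J^2}\|a_1\|^2-\frac N2.$$
Given the first call, the sum of the last two terms has mean at least $-C\omega$, because $\alpha=J^{-3}$. Applying the induction hypothesis to each call, conditionally on its input, finishes the proof. ∎

**Convergence.** Put $\eta=\eta_m$ and $\mathcal D(x,y)=\|x-x^*\|^2+\|y-y^*\|^2/\theta$. For an update of the main loop with exact $a=a(x,y)$, expanding the squares gives
$$\frac{\mathcal D(x^+,w^+)-\mathcal D(x,w)}{2\eta}=-\Lambda_\eta+L(x,y)+\langle a,x^*-x\rangle-L^*\le-\Lambda_\eta-\tfrac12\mathcal D(x,y).$$
The inequality uses strong convexity of $L(\cdot,y)$ and strong concavity of $L(x^*,\cdot)$.

Choose the coordinate differences so that the squared error in $x^+$ is at most $\eta\omega/(2K)$. Young's inequality and Lemma C.2 then give
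$$\mathbb E\mathcal D(x^+,w^+)\le(1+1/K)\big[\mathcal D(x,w)-\eta\,\mathbb E\mathcal D(x,y)+C\eta J\omega\big].$$
Sum over an epoch with the weights $(1+1/K)^{-i}\in[1/3,1]$. If the epoch starts with value $\mathcal D_0$, convexity shows that its average satisfies
$$\mathbb E\mathcal D(\bar x,\bar y)\le\frac{3\mathcal D_0}{\eta K}+CJ\omega\le\frac{\mathcal D_0}2+CJ\omega.$$
The first epoch starts with $\mathcal D_0\le2R^2$. After $2J$ epochs, $\mathbb E\mathcal D\le CJR^2e^{-J}\le\nu^2/4$. Markov's inequality gives success probability at least $3/4$.

**Query count.** A call to $\mathrm{Tree}(m,\cdot,\cdot)$ has $2^m\le2\sqrt\theta$ leaves. Each leaf performs two maximizations with $\sigma\le\sqrt\theta$, at cost $\widetilde{\mathcal O}(d_y\theta^{1/4})$ by Fact 1. The calls to $\mathrm{Step}$ cost at most
$$C\sum_{j=0}^m2^{m-j}\,\frac{\eta_jd+d_yJ}{\alpha^2}=\widetilde{\mathcal O}(d+d_y\sqrt\theta).$$
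The main loop makes $\mathcal O(J^7)$ calls to $\mathrm{Tree}$ and computes as many primal gradients. The total is $\widetilde{\mathcal O}(d+d_y\theta^{3/4})$. ∎
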